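# Approximation Schemes for Optimal Unbiased Haar Wavelet Synopses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic wavelet synopsis stores a few randomly chosen Haar coefficients from which every data value can be estimated without bias. Garofalakis and Gibbons minimize the maximum normalized standard error of such a synopsis when its coefficients are rounded independently. We show that independence can cost an unbounded factor, and we optimize over *all* unbiased synopses, with arbitrary dependence and arbitrary stored values. For nonnegative integer data we give a fully polynomial approximation scheme, whether the space budget holds in expectation or in every outcome. For fixed ε and polynomially bounded values, it takes near-linear time if the budget may grow by a factor 1+ε. With the expected budget kept exactly, near-linear time also suffices on integer data of any sign, giving error (1+ε)OPT for absolute error and (1+ε)OPT+ε for relative error. For relative error on signed data, we prove that purely multiplicative approximation is NP-hard.

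*Key Words and Phrases:* Wavelets, data synopses, unbiased estimation, dependent rounding, approximation schemes

## 1. INTRODUCTION

Approximate query processors answer queries from a small synopsis of the data, often a short list of Haar wavelet coefficients. Garofalakis and Gibbons [2004] proposed drawing this list at random, so that all point and range-sum estimates are unbiased. Their scheme replaces each nonzero coefficient $c_i$ by $c_i/y_i$ with probability $y_i$, and by zero otherwise, using independent coins.

Their main theorem (Theorem 3.5) concerns the choice of the $y_i$, subject to $\sum y_i\le B$. The objective is the largest *normalized standard error*
$$\frac{\sqrt{\operatorname{Var}(\hat d_k)}}{\max\{|d_k|,S\}}$$
of a reconstructed value, where $S$ is a sanity bound. Deligiannakis et al. [2005] later gave a faster approximation scheme in the same model. We write $\mathrm{IND}(B)$ for the exact optimum of this model.

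### 1.1 The Problem with Independent Rounding

A small data value is often the sum of large coefficients that cancel, and independent coins destroy the cancellation. They also bound the size of the synopsis only in expectation. No algorithm for choosing the $y_i$ can repair the first defect, and unbiasedness forces neither.

We therefore use two stronger benchmarks. $\mathrm{OPT}(B)$ is the least error of any unbiased synopsis of expected size at most $B$, so $\mathrm{OPT}(B)\le\mathrm{IND}(B)$. $\mathrm{OPT}^\circ(B)$ is the least error under a *hard* budget, which every outcome must respect. Both optimize over distributions on exponentially many coefficient sets, each carrying arbitrary real values.

### 1.2 Our Solution: Optimizing over All Unbiased Synopses

Our main result, Theorem 3.7, constructs exactly unbiased synopses with the guarantees in Table I. The $N$ data values and $S$ are integers of magnitude at most $U$, and $\mathsf P$ denotes a polynomial in $\log(NU)$ and $1/\varepsilon$. The condition $d_k\ge -S$ covers all frequency vectors. The condition $|d_k|\le S$ makes the objective the absolute error, up to scaling.

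**Table I. Guarantees**

| Case | Data | Size | Error at most | Time |
|---|---|---|---|---|
| (a) | any signs | expected $B$ | $(1+\varepsilon)\mathrm{OPT}(B)+\varepsilon$ | $N\mathsf P$ |
| (b) | all $d_k\ge -S$ | expected $B$ | $(1+\varepsilon)\mathrm{OPT}(B)$ | $N^{O(1)}\mathsf P$ |
| (c) | all $d_k\ge -S$ | hard $B$ | $(1+\varepsilon)\mathrm{OPT}^\circ(B)$ | $NB^{O(1)}\mathsf P$ |
| (d) | all $d_k\ge -S$ | expected $(1+\varepsilon)B$ | $(1+\varepsilon)\mathrm{OPT}(B)$ | $N\mathsf P$ |
| (e) | all $d_k\ge -S$ | hard $(1+\varepsilon)B$ | $(1+\varepsilon)\mathrm{OPT}^\circ(B)$ | $N\mathsf P$ |
| (f) | all $\lvert d_k\rvert\le S$ | expected $B$ | $(1+\varepsilon)\mathrm{OPT}(B)$ | $N\mathsf P$ |

This article makes four contributions.

1. We measure the cost of independence. It is unbounded for relative error, and its worst case is $\Theta(\sqrt{\log N})$ for absolute error.
2. We give what are, to our knowledge, the first approximation schemes for $\mathrm{OPT}$ and $\mathrm{OPT}^\circ$. In cases (b) and (f), the error is never more than $1+\varepsilon$ times that of any independent rounding with the same budget, and it can be smaller by the factors just stated.
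3. We prove that for relative error on signed data, neither optimum can be approximated within any factor in polynomial time unless P = NP.
4. We extend the schemes to nonstandard Haar wavelets in any fixed dimension.

### 1.3 Outline

Section 2 fixes notation. Section 3 quantifies the cost of independence and develops the schemes. Section 4 proves hardness, and Section 5 treats multidimensional data. Sections 6–8 cover related work, limitations, and conclusions.

## 2. WAVELET BASICS

### 2.1 One-Dimensional Haar Wavelets

Let $N=2^h\ge2$ and $m=h+1$. The positions of a vector $x\in\mathbb R^N$ are the leaves of a complete binary tree with root $r$. An internal node $v$ has children $v0$ and $v1$. We write $x_v$ for the average of $x$ over the leaves below $v$, and we reserve $k$ for leaves.

The $N$ Haar coefficients of $x$ are the overall average $x_r$ and one detail $(x_{v0}-x_{v1})/2$ for each internal node. Each coefficient is a signed average of entries, and each entry is a signed sum of $m$ coefficients. Let $\operatorname{size}(x)$ be the number of nonzero coefficients.

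### 2.2 Unbiased Synopses and Their Error

The input consists of $d\in\mathbb Z^N$ and integers $1\le S\le U$ and $1\le B\le N$, with all $|d_k|\le U$. Put $w_k=\max\{|d_k|,S\}$, so that $1\le w_k\le U$.

We identify a synopsis with the random vector $X$ that it reconstructs. It is *unbiased* if $EX=d$. Writing $\|W\|=(EW^2)^{1/2}$ for a random variable $W$, define
$$\operatorname{err}(X)=\max_k \|X_k-d_k\|/w_k .$$

**[Unbiased Synopsis Error Minimization].** Minimize $\operatorname{err}(X)$ over all unbiased $X$. The infimum subject to $E\operatorname{size}(X)\le B$ is $\mathrm{OPT}(B)$. The infimum subject to $\operatorname{size}(X)\le B$ in every outcome is $\mathrm{OPT}^\circ(B)$. □

If $\operatorname{size}(d)\le B$ we store $d$ exactly, so assume otherwise.

The *one-term estimator* of a vector $x$ keeps one uniformly chosen coefficient and multiplies it by $N$. It has mean $x$ and size at most 1, and its entries are bounded by $N\max_k|x_k|$.

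**Lemma 2.1.** $1/(N^2U)\le \mathrm{OPT}(B)\le\mathrm{OPT}^\circ(B)\le NU$.

*Proof.* The one-term estimator of $d$ gives the upper bound.

Let $E\operatorname{size}(X)\le B\le\operatorname{size}(d)-1$. In expectation, at least one nonzero coefficient of $d$ vanishes in $X$. Hence some such coefficient $c$ vanishes with probability at least $1/N$. By integrality $|c|\ge1/N$, so the corresponding coefficient $C$ of $X$ has $\|C-c\|\ge N^{-3/2}$. Since $C-c$ is a signed average of errors, $\|C-c\|\le U\operatorname{err}(X)$. □

Running times are expected numbers of arithmetic operations.

## 3. NEAR-OPTIMAL UNBIASED SYNOPSES

### 3.1 The Cost of Independence

**Theorem 3.1.**

1. *For $d=(U,0,0,0,U,0,0,0)$, we have $\mathrm{OPT}^\circ(4)\le1$ and $\mathrm{IND}(4)\ge U/(8S)$.*
2. *If all $|d_k|\le S$, then $\mathrm{IND}(B)\le\sqrt m\,\mathrm{OPT}(B)$. For every even $m$, some such instance has $\mathrm{IND}(B)\ge\frac12\sqrt m\,\mathrm{OPT}^\circ(B)>0$.*

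*Proof.* (1) Keep one of the two spikes at random and double it. The result is unbiased, with size 4 and error 1.

The vector $d$ has five nonzero coefficients, each at least $U/4$. Independent rounding gives one of them $y_i\le4/5$, and hence variance $c_i^2(1/y_i-1)\ge U^2/64$. That coefficient contributes to a leaf with $d_k=0$, where the variances add.

(2) Let $X$ be unbiased with coefficients $C_i$, and put $y_i=\Pr[C_i\ne0]$. By Cauchy–Schwarz, $c_i^2\le y_iEC_i^2$. So for $c_i\ne0$,
$$c_i^2(1/y_i-1)\le\operatorname{Var}C_i\le S^2\operatorname{err}(X)^2 .$$
Summing along a path proves the upper bound.

For the lower bound, let the $m$ coefficients of the leftmost leaf equal 1 and let all others vanish. Take $S=m$ and $B=m/2$. Independent rounding gives that leaf variance $\sum(1/y_i-1)\ge m^2/B-m=m$.

Instead, use one fair coin to keep either the even-numbered or the odd-numbered coefficients on the path, and double them. The coefficient errors alternate between $1$ and $-1$. The error at a leaf is an initial sum of this sequence, possibly minus the next term, so its magnitude is at most 2. □

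### 3.2 The General Approach

We generate the subtree averages of the synopsis from the root down, tracking each average only on a small grid. A linear program chooses the transition probabilities.

The difficulty is that rounding a child's average to a grid can turn a zero coefficient into a nonzero one. We undo each rounding by applying an affine map to the whole subtree, which preserves its zero details. A translation could overwhelm the small values in that subtree, so we mostly use dilations. Dilations introduce bias, which a change in the rounding probabilities cancels exactly.

*3.2.1 Parameters.* Let $\lambda\le1/100$ be an accuracy parameter with $1/\lambda$ an integer. Set
$$\eta=\frac{\lambda}{2m},\qquad Q=\frac{100NU}{\lambda},\qquad \tau=Q^{-4},\qquad K=Q^{14}.$$
Lemma 2.1 gives $\mathrm{OPT}(B)\ge Q^{-2}$, and so
$$Q^{-3}\le\lambda\,\mathrm{OPT}(B).\tag{1}$$

Dilations are centered at a *pivot* $p$, listed in Table II. The last two columns are used in Section 3.4.

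**Table II. Settings**

| Case | Pivot $p$ | Label set $\Lambda$ | Budget $B'$ |
|---|---|---|---|
| (a) | $0$ | none | $B$ |
| (b) | $-2S$ | $\{0,\dots,N\}$ | $B$ |
| (c) | $-2S$ | $\{0,\dots,B\}$ | $B$ |
| (d) | $-2S$ | none | $B$ |
| (e) | $-2S$ | $0$ and all $\lfloor(1+\eta)^j\rfloor\le2N$ | $(1+\lambda)B$ |
| (f) | $-Q^{25}$ | none | $B$ |

In cases (b)–(f) the pivot is *balanced*: for some $\alpha>0$,
$$\alpha w_k\le d_k-p\le3\alpha w_k\quad\text{for all }k.\tag{2}$$
Take $\alpha=1$ in (b)–(e), and $\alpha=Q^{25}/(2S)$ in (f). Put $\chi=Q^{-3}$ in these cases, and $\chi=\lambda+Q^{-3}$ in case (a).

*3.2.2 Grids.* Consider the floating-point numbers
$$\Gamma=\{i2^j\tau:\ i,j\in\mathbb Z,\ |i|\le2/\eta,\ j\ge0\}.$$
The gap between two consecutive points either has length $\tau$, or has length at most $\eta|x|$ for every $x$ in it. Node $v$ uses the grid
$$\Gamma_v=\big((p+\Gamma)\cup(d_v+\Gamma)\cup\{0,\pm K\}\big)\cap[-K,K],$$
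which has at most $g=O(\eta^{-1}\log Q)$ points.

A *cell* is a closed interval between consecutive points of $\Gamma_v$. It is *short* if its length is at most $\tau$, and *long* otherwise. Every cell lies inside a gap of each of the two shifted copies of $\Gamma$. Hence a long cell containing $a$ satisfies
$$\text{length}\le\eta\min\{|a-p|,\ |a-d_v|\}.\tag{3}$$

*3.2.3 Rounding.* *Fair rounding* at $v$ sends $a\in[-K,K]$ to a random endpoint $s$ of its cell, with $Es=a$. Grid points stay fixed. We associate with it an affine map $\psi$ such that $\psi(a)=s$:

- If $a$ is a grid point or its cell is short, let $\psi(x)=x+s-a$ and $\theta=0$.
- Otherwise, let $\psi(x)=p+(1+\theta)(x-p)$, where $\theta=(s-a)/(a-p)$.

In both cases $|\theta|\le\eta$, $E\theta=0$, and $E\psi(x)=x$ for every $x$.

*Tilted rounding* multiplies the probability of each outcome by its value of $1+\theta$. This gives a probability distribution because $E\theta=0$.

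### 3.3 Controlling the Accumulated Rounding Error

A *run* is a random process of the following form. It starts from a value $a_r\in[-K,K]$. At each node $v$, it fairly rounds $a_v$ to $s_v$, using fresh randomness. If $v$ is internal, it then picks, in any way, two values $a_{v0},a_{v1}\in[-K,K]$ whose average is $s_v$. The values $a_v$ and $s_v$ need not be the subtree averages of a single vector. The *nominal error* of the run is
$$\sigma=\max_k\|s_k-d_k\|/w_k .$$

Let $\Psi_v=\psi_v\circ\dots\circ\psi_r$ be the composition of the rounding maps on the path to $v$, and put $x_v=\Psi_v^{-1}(s_v)$. Then $x_r=a_r$, and $x_u=\Psi_v^{-1}(a_u)$ for each child $u$ of $v$. Since $\Psi_v$ is affine, $x_v=(x_{v0}+x_{v1})/2$.

Thus the $x_v$ are the subtree averages of a vector $x$, the *output* of the run. Its detail at $v$ vanishes whenever $a_{v0}=a_{v1}$.

Write $\Psi_v(\xi)=p+G_v(\xi-p)+\nu_v$. Here $G_v=\prod_u(1+\theta_u)$, with $u$ ranging over the path to $v$. At a leaf,
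$$s_k-d_k=G_k(x_k-d_k)+D_k,\qquad D_k=(G_k-1)(d_k-p)+\nu_k.\tag{4}$$

With a balanced pivot, the next lemma bounds $D_k$ by a small multiple of the error itself, plus a negligible term. This is the source of the multiplicative guarantees.

**Lemma 3.2.** *In every run, $G_v$ and $1/G_v$ are at most $1+\lambda$. Moreover, $E\nu_k=0$ and $\|D_k\|\le(6\lambda\sigma+\chi)w_k$.*

*Proof.* Let $\Theta_v=\sum_u|\theta_u|\le m\eta=\lambda/2$, summed over the path to $v$. From $1-\Theta_v\le G_v\le e^{\Theta_v}$ we obtain
$$|G_v^{\pm1}-1|\le2\Theta_v\le\lambda.\tag{5}$$

Each rounding either multiplies $\nu$ by $1+\theta$, or adds to it a term $s-a$ of magnitude at most $\tau$. Both steps preserve its conditional mean. Therefore $E\nu_k=0$ and $|\nu_k|\le2m\tau\le Q^{-3}$. For $p=0$ the lemma now follows from $|d_k|\le w_k$.

Suppose the pivot is balanced. We claim that at every node,
$$\|a_v-d_v\|\le\|s_v-d_v\|\le\sigma w_v.\tag{6}$$
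The first inequality is conditional Jensen. The second holds at leaves by definition. It passes up the tree because $s_v-d_v$ is the average of $a_{v0}-d_{v0}$ and $a_{v1}-d_{v1}$.

Next,
$$|\theta_v|\le2\eta\,|a_v-d_v|/(d_v-p).$$
If $|a_v-d_v|\ge(d_v-p)/2$, this follows from $|\theta_v|\le\eta$. Otherwise $|a_v-p|\ge(d_v-p)/2$, and it follows from (3).

Averaging (2) gives $d_v-p\ge\alpha w_v$. With (6), this yields $\|\theta_v\|\le2\eta\sigma/\alpha$. By (5), $\|G_k-1\|\le2\lambda\sigma/\alpha$. Multiply by $d_k-p\le3\alpha w_k$ and add the bound on $\nu_k$. □

### 3.4 Formulating a Linear Program

A *state* at $v$ is a pair $(s,b)\in\Gamma_v\times\Lambda$. The label $b$ bounds the number of details kept in the subtree of $v$.

At an internal node, a *move* from $(s,b)$ is a tuple $(a_0,a_1,z,b_0,b_1)$ satisfying three conditions:

- $a_0,a_1\in[-K,K]$ and $a_0+a_1=2s$.
- $b_0,b_1\in\Lambda$ and $z+b_0+b_1\le b$.
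- Either $z=0$ and $a_0=a_1$, or $z=1$ and $a_i\in\Gamma_{vi}$ for at least one $i$.

Each state has $O(g|\Lambda|^2)$ moves, including the *default* move $(s,s,0,0,0)$. A leaf state has one dummy move. In the cases without labels, omit all labels and their conditions, and read $|\Lambda|$ as 1.

A *plan* gives a distribution on root states and, for each state, a distribution on its moves. To execute it, draw a root state and set $a_r=s_r$. At each internal node, draw a move, and give child $vi$ the label $b_i$ and the rounded value of $a_i$. With fair rounding, this is a run.

The *charge* of an execution is
$$Z=\mathbf 1[s_r\ne0]+b_r\ \ \text{with labels},\qquad Z=\mathbf 1[s_r\ne0]+\sum_vz_v\ \ \text{without labels}.$$
The output always has $\operatorname{size}(x)\le Z$. In cases (c) and (e), we delete the root states whose charge exceeds $B'$.

The program $\mathrm{LP}(t)$ has a variable $f(v,\omega,\mu)\in[0,1]$ for the probability that node $v$ is in state $\omega$ and makes move $\mu$. Let $q_u(\mu,\omega')$ be the probability that $\mu$, followed by fair rounding, puts child $u$ in state $\omega'$. The constraints are:

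- **(L1)** $\sum_{\omega,\mu}f(r,\omega,\mu)=1$.
- **(L2)** $\sum_{\mu'}f(u,\omega',\mu')=\sum_{\omega,\mu}f(v,\omega,\mu)\,q_u(\mu,\omega')$, for every child $u$ of every internal node $v$ and every state $\omega'$ at $u$.
- **(L3)** $EZ\le B'$.
- **(L4)** $|Es_k-d_k|\le Q^{-9}$ and $E(s_k-d_k)^2\le t^2w_k^2$, for every leaf $k$.

The expectations stand for the corresponding linear forms in $f$. We first show that this finite program nearly matches an arbitrary synopsis.

**Lemma 3.3.** *Let $X$ be unbiased with $\operatorname{err}(X)\le2NU$. Suppose it meets budget $B$, as a hard budget in cases (c) and (e) and in expectation otherwise. Then $\mathrm{LP}(t)$ is feasible whenever*
$$t\ge\frac{(1+\lambda)(\operatorname{err}(X)+Q^{-3})+\chi}{1-6\lambda}.$$

*Proof. Truncation.* Let $Y=Q^{13}$. Put $X'=X$ if $\max_k|X_k|\le Y$, and $X'=0$ otherwise. Since $\sum_kEX_k^2\le5N^3U^4\le Q^4$, truncation occurs with probability at most $Q^{-22}$. Cauchy–Schwarz and the triangle inequality give
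$$|EX'_k-d_k|\le Q^{-9},\qquad\operatorname{err}(X')\le\operatorname{err}(X)+Q^{-3}.$$

*A run with output $X'$.* Draw $X'$ first. Set $a_r=X'_r$, and set $a_u=\Psi_v(X'_u)$ for each child $u$ of $v$. By induction, $s_v=\Psi_v(X'_v)$. So the values of the two children average to $s_v$, and the output is $X'$.

To see that the values stay in range, note that
$$|a_u-s_v|=G_v|X'_u-X'_v|\le3Y,$$
$$|s_u-a_u|\le\eta|a_u-d_u|+\tau\le\eta|a_u|+Y.$$
Hence $|s_u|\le(1+\eta)|s_v|+5Y$, and by induction all values have magnitude at most $10mY\le K$.

Each rounding map is the identity in conditional expectation, so $Es_k=EX'_k$. By (4) and Lemma 3.2,
$$\sigma\le(1+\lambda)\operatorname{err}(X')+6\lambda\sigma+\chi.$$
As $\sigma$ is finite, $\sigma\le t$. Thus the run satisfies (L4).

*The charge.* Let $z_v=\mathbf 1[X'_{v0}\ne X'_{v1}]$. Give leaves the label 0. Working upward, let $b_v$ be the least label that is at least $z_v+b_{v0}+b_{v1}$.

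This loses nothing in cases (b) and (c). In case (e) it loses a factor of at most $1+\eta$ per level, and $(1+\eta)^h\le1+\lambda$. Since $0\in\Gamma_r$, we have $s_r=0$ whenever $X'_r=0$. Therefore (L3) holds, and no deleted root state occurs.

*Finitely many moves.* When $z_v=1$, the pair $(a_{v0},a_{v1})$ lies on the segment
$$\{(a_0,a_1)\in[-K,K]^2:\ a_0+a_1=2s_v\}.$$
The points of this segment that have a grid coordinate include its endpoints. They divide it into pieces, on each of which both coordinates stay in fixed cells. The fair rounding probabilities of each child are affine on every piece.

Write the pair as a convex combination of the endpoints of its piece. Together with $z_v$ and the labels, these endpoints are legal moves. When $z_v=0$, the pair already forms a legal move, and we give it weight 1.

Let $f(v,\omega,\mu)$ be the expected weight placed on $(\omega,\mu)$. By affinity, both sides of (L2) equal the probability that the run puts $u$ in state $\omega'$. The state distributions and the expected charge are those of the run, so (L1), (L3) and (L4) hold too. □

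### 3.5 From a Plan to a Synopsis

Given a plan, execute it with *tilted* rounding, and compute the output by the same formula $x_v=\Psi_v^{-1}(s_v)$. Call the resulting synopsis $X^*$. In the next lemma, $s_k$, $\sigma$ and $Z$ refer to the *fair* execution, which is the one the program describes.

**Lemma 3.4.** *We have $EX^*_k=Es_k$ for every $k$, and*
$$\operatorname{err}(X^*)\le(1+\lambda)\big((1+6\lambda)\sigma+\chi\big).$$
*In cases (c) and (e), $\operatorname{size}(X^*)\le B'$ always. In the other cases, $E\operatorname{size}(X^*)\le\kappa\,EZ$, where $\kappa=1$ in (b), $\kappa=1+\lambda$ in (a) and (d), and $\kappa=1+Q^{-10}$ in (f).*

*Proof.* Consider the states and moves on the path from $r$ to $v$. Each tilted rounding on this path multiplies their probability by $1+\theta_u$, and roundings off the path do not affect them. So their tilted law has density $G_v$ with respect to their fair law.

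The value $x_k$ depends only on the path to $k$. Taking fair expectations on the right,
$$EX^*_k-p=E[G_k(x_k-p)]=E[s_k-p-\nu_k]=Es_k-p.$$
In the same way, (4) gives
$$E(X^*_k-d_k)^2=E\big[(s_k-d_k-D_k)^2/G_k\big]\le(1+\lambda)\big(\sigma w_k+\|D_k\|\big)^2,$$
and Lemma 3.2 yields the error bound.

With labels, the charge depends only on the root state, whose law is not tilted. Without labels, the tilted expectation of $z_v$ is $E[G_vz_v]$, and $G_v\le1+\lambda$. In case (f), $|\theta|\le2K/(Q^{25}-K)\le4Q^{-11}$, so (5) gives $G_v\le1+Q^{-10}$. □

### 3.6 Solving the Program and Removing the Residual Bias

We use the following result.

**Theorem** [Dong et al. 2021, Theorem 1.1 of the arXiv version]. *Consider the program $\min\{c^{\mathsf T}x: Ax=b,\ \ell\le x\le u\}$ in $n$ variables, where $A$ has full row rank. Join two rows by an edge if some column is nonzero in both, and suppose a tree decomposition of width $W$ of this graph is given. Suppose some solution of $Ax=b$ satisfies $\ell+\rho\le x\le u-\rho$, and let $R=\|u-\ell\|_2$. Then, for $0<\delta\le1/2$, a feasible point whose value is within $\delta\|c\|_2R$ of the optimum can be found in expected time $\tilde O(nW^2\log(R/(\delta\rho)))$.*

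**Lemma 3.5.** *For $t\le Q$, there is a procedure with running time $\tilde O(Ng^4|\Lambda|^5\log Q)$ that either rejects $t$ or returns a plan whose fair execution satisfies*
$$EZ\le B'+Q^{-11},\qquad|Es_k-d_k|\le Q^{-8},\qquad\sigma\le t+Q^{-3}.$$
*It returns a plan whenever $\mathrm{LP}(t)$ is feasible.*

*Proof.* Convert the inequalities to equations using slack variables in $[0,Q^4]$. Add to each row a term $\xi^+-\xi^-$, with two new variables in $[0,H]$, and minimize the sum of all the $\xi^\pm$.

The matrix now has full row rank. For a suitable $H=Q^{O(1)}$, we can set every other variable to $1/2$ and satisfy all rows with $\xi^\pm\in[1,H-1]$. So we may take $\rho=1/2$, and $R=Q^{O(1)}$.

There are $O(Ng^2|\Lambda|^3)$ variables. For each node $v$, form a bag containing:

- the rows (L1) and (L3);
- the rows (L2) of $v$ and of its children;
- the rows (L4) of $v$, if $v$ is a leaf.

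These bags form a tree decomposition of width $O(g|\Lambda|)$. Solve the program to additive accuracy $\zeta=Q^{-40}$, and reject if the value found exceeds $\zeta$. If $\mathrm{LP}(t)$ is feasible, the optimum is zero and we do not reject.

If we do not reject, the solution $f$ violates the constraints by at most $\zeta$ in total. Normalize $f$ at the root and within each state to obtain a plan, using the default move in states of zero mass. Let $\hat f$ be the true probabilities of its fair execution, and let $\Delta_v$ be the $\ell_1$ distance between $f$ and $\hat f$ at $v$.

Within each state, $f$ and $\hat f$ are multiples of the same move distribution, so $\Delta_v$ equals the $\ell_1$ distance between their state masses. Thus $\Delta_r$ is the violation of (L1). The transition $q_u$ is stochastic, so for a child $u$ of $v$, $\Delta_u$ is at most $\Delta_v$ plus the violations of (L2) at $u$. Hence every $\Delta_v\le\zeta$.

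The coefficients in (L4) have magnitude at most $4K^2$, and (L3) changes by at most $(2N+1)\zeta$. So $\hat f$ violates each of these constraints by at most $5K^2\zeta\le Q^{-11}$. The stated bounds follow. □

One top-down pass computes $\hat f$, and hence $EX^*$. This lets us cancel the remaining bias. Put $\pi=Q^{-8}$.

**Lemma 3.6.** *Suppose $EX^*$ is known and $|EX^*_k-d_k|\le\pi$ for all $k$. Then we can construct an unbiased $\tilde X$ with $\operatorname{err}(\tilde X)\le\operatorname{err}(X^*)+Q^{-3}$. For every $\beta\ge1$:*

- *if $E\operatorname{size}(X^*)\le\beta+\pi$, then $E\operatorname{size}(\tilde X)\le\beta$;*
- *if $\operatorname{size}(X^*)\le\beta$ always, the same holds for $\tilde X$.*

*Proof.* Let $\tilde X$ be $X^*$ with probability $1-2\pi$, and zero with probability $\pi$. With the remaining probability $\pi$, let it be the one-term estimator of
$$\big(d-(1-2\pi)EX^*\big)/\pi.$$
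Then $E\tilde X=d$. The displayed vector has entries of magnitude at most $2U+1\le3U$. So each mean squared error grows by at most $\pi(U^2+(4NU)^2)\le Q^{-6}$.

The two new branches have sizes 0 and at most 1. Finally, $(1-2\pi)(\beta+\pi)+\pi\le\beta$. □

### 3.7 Summary of the Approach

The complete algorithm is as follows.

1. Choose the settings from Table II.
2. Apply Lemma 3.5 to $t=Q^{-2}(1+\lambda)^j$ for $j=0,1,\dots$, until it returns a plan.
3. Execute the plan with tilted rounding, and apply Lemma 3.6 to obtain $\tilde X$.
4. In cases (b)–(f), output $\tilde X$. In case (a), output $(1+\lambda)\tilde X$ with probability $1/(1+\lambda)$, and zero otherwise.

Only the nonzero coefficients of the output are stored. Queries are answered as for any other Haar synopsis.

**Theorem 3.7.** *Let $d,S,U,B$ be as in Section 2.2, and let $0<\varepsilon<1$. For each row of Table I whose data condition holds, the algorithm, with a suitable $\lambda$, samples an unbiased synopsis with the size and error stated in that row, within the stated time.*

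*Proof. Error.* Let $\sigma^*$ be $\mathrm{OPT}^\circ(B)$ in cases (c) and (e), and $\mathrm{OPT}(B)$ otherwise. Some admissible $X$ has $\operatorname{err}(X)\le(1+\lambda)\sigma^*\le2NU$. Its threshold in Lemma 3.3 lies between $Q^{-2}$ and $Q/2$. Step 2 therefore stops after $O(\lambda^{-1}\log Q)$ trials, and by (1) it stops with
$$t\le(1+O(\lambda))\sigma^*+O(\chi).$$
By Lemmas 3.4–3.6 and (1), $\tilde X$ is unbiased and
$$\operatorname{err}(\tilde X)\le(1+O(\lambda))\sigma^*+O(\chi),$$
with absolute implied constants. In cases (b)–(f), $\chi\le\lambda\sigma^*$. There it suffices to take $\lambda=\Theta(\varepsilon)$ small enough.

*Size.* Lemmas 3.4 and 3.6 give the hard bounds in (c) and (e). In the other cases, $E\operatorname{size}(X^*)\le\kappa(B+Q^{-11})$. This is at most $B+\pi$ in (b) and (f), and at most $(1+\lambda)B+\pi$ in (a) and (d). Lemma 3.6 removes the term $\pi$.

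*Case (a).* Step 4 preserves the mean and reduces the expected size to at most $B$. The variance at leaf $k$ becomes $(1+\lambda)\operatorname{Var}\tilde X_k+\lambda d_k^2$. So the error is at most $(1+O(\lambda))\sigma^*+O(\sqrt\lambda)$. Take $\lambda=\Theta(\varepsilon^2)$ small enough.

*Time.* The grid size $g$ and the number of trials are polynomial in $\log(NU)$ and $1/\varepsilon$. So is $|\Lambda|$, except that it equals $N+1$ in (b) and $B+1$ in (c). Lemma 3.5 now gives the time bounds. □

## 4. HARDNESS FOR SIGNED DATA

The additive term in case (a) cannot be removed. We reduce from the NP-complete problem PARTITION [Karp 1972]: given positive integers $e_1,\dots,e_n$, are there signs $\gamma_i=\pm1$ with $\sum\gamma_ie_i=0$?

**Theorem 4.1.** *Given a PARTITION instance and an integer $R\ge1$ in binary, one can construct in polynomial time an instance $(d,S,B)$ with signed data, and a rational $\sigma_0\in(0,1)$, such that:*

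1. *If a partition exists, then $\mathrm{OPT}^\circ(B)\le\sigma_0$.*
2. *If $X$ is unbiased, $E\operatorname{size}(X)\le B$ and $\operatorname{err}(X)\le R\sigma_0$, then with probability at least $1/2$ a partition can be read from a draw of $X$.*

*In particular, on signed data it is NP-hard to approximate $\mathrm{OPT}(B)$ or $\mathrm{OPT}^\circ(B)$ within the factor $R$.*

*Proof.* We may assume that $n$ is a power of two, since appending $(x,x)$ or $(x,x,2x)$, with $x$ above the current total, preserves the answer. Put
$$A=\max_ie_i,\qquad T=8RA,\qquad L=100n^2T^2,\qquad S=nL,$$
$$M=100n^3T^2S,\qquad\sigma_0=4A/M,\qquad B=4n-1,\qquad o_i=(2i-n-1)L.$$

The data consist of $n$ blocks, each made of four pairs. Dropping the index $i$, a block is
$$(o-e+M,\ o-e-M),\quad(o+e,\ o+e),\quad(o+e+M,\ o+e-M),\quad(o-e,\ o-e).$$
The first and third pairs are *loose*, with weights in $[M/2,2M]$. The other two are *tight*, with weight $S$. The overall average is zero, and the $n-1$ details above the blocks have magnitude at least $L$.

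For any vector, let $F,V,F',V'$ be the four pair averages in a block. The three *upper details* of the block are
$$(F-V)/2,\qquad(F'-V')/2,\qquad H=(F+V-F'-V')/4.$$
In the data, $H=0$.

(1) Given a partition $\gamma$, draw one fair sign $\xi$ and add $2\xi\gamma_ie_i$ to every loose entry of block $i$. The result is unbiased, with error at most $\sigma_0$.

In each block, $H$ and one other upper detail vanish, which leaves three nonzero coefficients. The block averages are $o_i+\xi\gamma_ie_i$, so the overall average vanishes. The size is at most $3n+(n-1)=B$.

(2) Loose entries have standard deviation at most $T$, and tight entries at most $1/(200n^3T)$. Let $\mathcal G$ be the event that all loose errors have magnitude at most $L/2$ and all tight errors at most $1/(2n)$. By Chebyshev's inequality,
$$\Pr[\mathcal G^c]\le4n\cdot\frac{4T^2}{L^2}+4n\cdot\frac{4n^2}{(200n^3T)^2}=\frac1{500n^3T^2}.$$

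On $\mathcal G$, the $n-1$ details above the blocks and the $2n$ details of the loose pairs are nonzero. Each block also has a nonzero upper detail, because $V\ne V'$. So $\operatorname{size}(X)\ge B$ on $\mathcal G$.

Let $\mathcal T=\mathcal G\cap\{\operatorname{size}(X)=B\}$. The expected budget gives $\Pr[\mathcal G\setminus\mathcal T]\le B\Pr[\mathcal G^c]$, and therefore
$$\Pr[\mathcal T^c]\le1/(125n^2T^2).$$

On $\mathcal T$, the overall average is zero and each block has exactly one nonzero upper detail. If that detail is $H$, then $F=V$ and $F'=V'$, so $H=(V-V')/2\ge1/2$. Unbiasedness gives $EH=0$, and $\|H\|\le T$. Hence, in each block,
$$\tfrac12\Pr[\mathcal T,\ H\ne0]\le E[H\mathbf 1_{\mathcal T}]=-E[H\mathbf 1_{\mathcal T^c}]\le T\sqrt{\Pr[\mathcal T^c]}\le\frac1{11n}.$$

So with probability at least $1-\frac1{125}-\frac2{11}>\frac12$, the event $\mathcal T$ holds and $H=0$ in every block. In that event, set $\gamma_i=1$ if $F=V$ in block $i$, and $\gamma_i=-1$ if $F'=V'$. The block average is then $V$ or $V'$ respectively, and lies within $1/(2n)$ of $o_i+\gamma_ie_i$.

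The block averages sum to zero, and so do the $o_i$. The integer $\sum\gamma_ie_i$ thus has magnitude at most $1/2$, and it vanishes. □

A polynomial-time sampler with a purely multiplicative guarantee on all signed data would therefore imply NP = RP. Taking $R=3$ and $\varepsilon=\sigma_0$ gives the same conclusion if the time in case (a) were polynomial in $\log(1/\varepsilon)$.

## 5. EXTENSION TO MULTIDIMENSIONAL WAVELETS

Consider the nonstandard Haar decomposition of a $D$-dimensional array with side $2^h$ and $N=2^{Dh}$ cells. An internal node has $2^D$ children and $2^D-1$ details. Each detail is a signed average of the children's averages, with signs summing to zero.

**Theorem 5.1.** *For fixed $D$, Theorem 3.7 holds for this decomposition, with polynomials whose degrees depend on $D$.*

*Proof.* For a set $J$ of details at a node, let $P(s,J)$ be the polytope of child values in $[-K,K]^{2^D}$ that have average $s$ and whose details outside $J$ vanish. A move from $(s,b)$ now consists of:

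- a set $J$, with $z=|J|$;
- a vertex of the intersection of $P(s,J)$ with a product of cells;
- child labels with $z+\sum_ub_u\le b$.

A vertex is determined by $s$, $J$, and the coordinates that are fixed at grid points. So each state has $(g|\Lambda|)^{O(2^D)}$ moves, and these can be enumerated. The default move has $J=\emptyset$.

Applying one affine map to all the children preserves zero details, because the signs sum to zero. The output of a run therefore still has size at most $Z$.

In Lemma 3.3, let $J$ be the set of nonzero details of $X'$ at the node. Write the child values as a convex combination of the vertices of the piece of $P(s,J)$ that contains them. Each child's rounding probabilities are affine on that piece, so (L2) holds as before.

The other proofs use only signed averaging and the $m=h+1$ nodes on a path, and they are unchanged. The tree decomposition has width $O(2^Dg|\Lambda|)$. □

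## 6. RELATED WORK

The objective studied here is due to Garofalakis and Gibbons [2004], and Deligiannakis et al. [2005] accelerated its optimization under independent rounding. Our comparisons use the exact value $\mathrm{IND}(B)$, so they apply to every algorithm for that unbiased model.

Much later work concerns deterministic synopses, which are biased unless they are exact. Garofalakis and Kumar [2005] optimally select a subset of the true coefficients. Guha and Harb [2005, 2008] allow arbitrary stored values and obtain approximation schemes by discretizing the value that enters each subtree. Our state space builds on their idea. To keep the estimates unbiased with only logarithmic dependence on the value range, we add the grids with two centers and the dilations compensated by tilted rounding.

Unbiased sparsification has also been studied outside databases. Barnes et al. [2024] find optimal distributions for separable and permutation-invariant divergences, and ask about general quadratic ones. Wang and Li [2026] rule out, unless P = NP, an approximation scheme that outputs an explicit distribution for general quadratic losses in their "protected" variant. In the coefficient domain, our objective is a maximum of $N$ nonseparable quadratic losses with a tree structure.

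Several of our tools are standard. Constraints (L1) and (L2) are a branching form of the occupation-measure program for constrained Markov decision processes [Altman 1999]. Tilted rounding is size-biased sampling. The alternating example in Theorem 3.1 is systematic sampling, and Cohen et al. [2011] use dependence in a similar spirit for range summaries. The near-linear running times rely on the solver of Dong et al. [2021].

## 7. DISCUSSION

Table I leaves one combination open. For relative error on nonnegative data, we obtain any two of near-linear time, an exact expected budget, and a purely multiplicative guarantee. We do not obtain all three together. Tilting changes the expected size slightly, and the exact labels that prevent this are expensive.

Our results are theoretical. The powers of $1/\varepsilon$ and $\log(NU)$ are large, and we report no experiments. A combinatorial solver for $\mathrm{LP}(t)$ would be a useful step toward practice. We also optimize the variances of individual values only: range sums are unbiased, but their variances are not minimized.

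## 8. CONCLUSIONS

Independent rounding can be arbitrarily worse than the best unbiased Haar synopsis of the same size. For nonnegative integer data, and for absolute error on any integer data, that best synopsis can be approximated within $1+\varepsilon$ in fully polynomial time, under either an expected or a hard budget. For relative error on signed data, a further additive $\varepsilon$ permits a near-linear scheme under an expected budget, while purely multiplicative approximation is NP-hard.
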